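# Prudent-Tracker: Three Prices of Baseline Safety When the Best Arm Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline-safe bandit algorithm has constant regret to a given randomized policy that plays every arm with probability at least $\delta$. Existing results compare such algorithms with the best fixed arm. We ask what safety costs against the best sequence of arms with $S$ constant pieces. With $A$ arms, $T$ rounds and unknown total delay $D$, the unconstrained rate is $\sqrt{S(AT+D)}$. Safety adds

- $\sqrt{T/\delta}$ against oblivious adversaries, however large $S$ is;
- $S^{1/4}\sqrt{T/\delta}$ if the safety guarantee alone must also hold against adaptive adversaries;
- $S^{1/2}\sqrt{T/\delta}$ if the regret guarantee must hold against adaptive adversaries.

Our upper and lower bounds match up to logarithmic factors, and up to a further factor $\sqrt A$ in the middle case. In particular, against oblivious adversaries safety is free, up to logarithms, once $S\ge 1/(A\delta)$.

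## 1 Introduction

A learning algorithm usually replaces a policy that already works. It should improve on that policy when it can, and lose almost nothing when it cannot. Müller et al. [2] showed that both aims can be met under bandit feedback if the baseline gives every arm probability at least $\delta$. They also showed that regret of order $\sqrt{T/\delta}$ to the best arm is then unavoidable. Hu, Cai and Vlatakis-Gkaragkounis [1] brought the problem to delayed feedback with their algorithm Prudent-Banker.

The guarantees in [1] concern the best fixed arm. Their experiment, however, redraws the arms' means in each of 500 blocks and concentrates the baseline on the best fixed arm. Almost all the room for improvement there comes from following the changes. This suggests a question that, to our knowledge, has not been asked.

> **Is the fee for baseline safety paid once, or again each time the best arm changes?** $\quad(\star)$

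We seek two guarantees at once.

> **Goal 1: Tracking.** Near-minimax regret to every sequence of arms with at most $S$ constant pieces, under unknown delays.
>
> **Goal 2: Safety.** Expected regret to the baseline at most a prescribed $\Lambda\in(0,1]$.

### 1.1 How Switching Complicates Safety: Three Roadblocks

**A) The baseline explores too thinly.** In a piece of length $T/S$, the baseline samples its rarest arm about $\delta T/S$ times. Estimating every piece from these samples leads to regret $\sqrt{ST/\delta}$. To do better, a learner must find out that the baseline can be beaten before it knows how to beat it.

**B) Concentrated exploration can be exploited.** The learner can spend the same samples on a few random intervals while keeping the law of every single action equal to the baseline. Against a fixed loss sequence this is free. An adaptive adversary can notice the bursts and punish them.

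**C) Evidence does not pay for future risk.** Learning that an opportunity has passed earns nothing, and the next one may never come. The learner must turn detection into profit while some outcomes are still pending.

### 1.2 Contributions

**Theorem 1.1 (Informal main result).** *For a fixed number of arms, the minimax tracking regret of safe algorithms is*
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{S(T+D)}+S^{\beta}\sqrt{T/\delta}\Big\}\Big),$$
*with $\beta$ as follows.*

| Regime | Safety against | Tracking against | $\beta$ |
|---|---|---|---|
| I | oblivious | oblivious | $0$ |
| II | adaptive | oblivious | $1/4$ |
| III | adaptive | adaptive | $1/2$ |

Regime I is the model of [1]. There the answer to $(\star)$ is that the fee is paid once.

Regime II describes a designer who expects a non-reactive environment but does not want safety to depend on that belief. Its lower bound also limits existing methods. The usual accounting for phased aggression uses conditionally unbiased estimates, and so gives safety against adaptive adversaries, as is explicit in [4]. No algorithm with that property can attain the rate of Regime I in general.

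## 2 Preliminaries & Problem Setup

**Notation.** $\Delta_A$ is the simplex, $\mathbf e_i$ is a basis vector, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(AT/\Lambda)$.

**Protocol.** The learner knows $T\ge2$, $A\ge 2$, $S\in[T]$ and a baseline $x^c\in\Delta_A$ with $\delta=\min_i x^c(i)>0$. In round $t$ the adversary picks $\ell_t\in[0,1]^A$ and the learner simultaneously picks an arm $A_t$. The pair $(t,\ell_t(A_t))$ arrives at the end of round $t+d_t$.

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may use past arms, past losses and its own randomness. In both cases the delays are fixed in advance and unknown. Without loss of generality $d_t\le T-t$. We write $\mathbb E_t$ for expectation given $\ell_t$ and everything that happened before round $t$, observed or not.

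**Delay counters.** Suppose $\sum_t d_t\le D$. Let $\mathcal M_t=\{s<t:s+d_s\ge t\}$ be the rounds pending at $t$. Put $\lambda=\lfloor\sqrt D\rfloor$ and call round $t$ *slow* if $d_t>\lambda$. Any $k$ simultaneously pending rounds have total delay at least $k(k+1)/2$. Hence
$$|\mathcal M_t|\le\sqrt{2D},\qquad \sum_t|\mathcal M_t|\le D,\qquad \#\{\text{slow rounds}\}\le\sqrt D.\tag{1}$$

**Performance metrics.** The *advantage* of arm $i$ is $g_t(i)=\langle x^c,\ell_t\rangle-\ell_t(i)$. The learner's *gain* is $\sum_t g_t(A_t)$. An algorithm is *$\Lambda$-safe* against a class of adversaries if its expected gain is at least $-\Lambda$ for every adversary in the class and all delays.

Let $\mathcal U_S\subseteq[A]^T$ be the sequences with at most $S$ constant pieces. The tracking regret is
$$\mathcal R_S=\max_{u\in\mathcal U_S}\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u_t)\big).$$

## 3 The Prudent-Tracker Algorithm

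The target rate $\rho$ depends on the regime:
$$\begin{aligned}
\rho_{\rm I}&=\sqrt{S(AT+D)}+\sqrt{T/\delta},\\
\rho_{\rm II}&=\sqrt{SA(T+D)}+S^{1/4}\sqrt{AT/\delta},\\
\rho_{\rm III}&=\sqrt{S(AT+D)}+\sqrt{ST/\delta}.
\end{aligned}$$
Let $L=\lceil C_0\ln(AT/\Lambda)\rceil$ for a large absolute constant $C_0$. No constant $c$ or $C$ depends on $C_0$, so a spare power of $L$ absorbs any of them. Set
$$K=SL,\quad n=\frac TK,\quad h=\frac{L^3\rho}{S},\quad W=5LKh=5L^5\rho,\quad R_0=4\sqrt{SL(AT+D)}.$$

### 3.1 Algorithm Description

A *phase with stake $w$* is a subroutine that either *promotes* at the end of some round $\tau$ or plays to the horizon, in which case $\tau=T$. The base learner, Share, is Fixed Share adapted to delays.

> **Algorithm 1: Prudent-Tracker.** For stages $j=0,1,2,\dots$:
>
> 1. Discard earlier data and compute the parameters with $D=2^j$. If the stage starts at $t_0$, end it just before the first round $t$ with $\sum_{s=t_0}^t\min\{d_s,t-s\}>2^j$.
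> 2. If $W>T$, play $x^c$ throughout the stage.
> 3. Otherwise let $m$ be least with $2^{-m}R_0\le\Lambda/L$, and put $w_k=2^{k-m}R_0$. Run phases with stakes $w_0,\dots,w_{m-1}$, moving on at each promotion.
> 4. After the last promotion, run Share.

There are four kinds of phase, defined formally in Appendix B.

**1. Audit (Regime I).** The learner rearranges the baseline's exploration into bursts on random intervals. It promotes when enough bursts reveal a good arm. With a small probability it skips the audit and runs Share at once.

**2. Momentum (Regime II, stakes $w\le w^*:=L\delta\rho/\sqrt S$).** The learner samples independently from the baseline and tilts slightly toward arms that have recently done well. Its profit is a quadratic test statistic.

**3. Venture (Regime II, stakes $w>w^*$).** The learner uses its profit to fund small betting accounts on random intervals. An account grows exponentially when its arm is good.

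**4. Mixing (Regime III).** The learner mixes the baseline with Share, as in classical phased aggression.

**Remark 3.1 (Who pays for an audit's promotion).** An audit has expected gain exactly zero. But if it is likely to promote, the loss sequence is one on which Share earns a lot. The runs that skipped the audit therefore pay for the runs that promote. This needs both kinds of run to face the same losses, which is why it requires an oblivious adversary.

## 4 Main Results and Analysis

### 4.1 Proof Sketch: Detection Before Estimation

**1. Phases finance one another.** In expectation, a phase risks $w$ and returns $2w$ upon promotion. These amounts telescope.

**2. Large regret leaves many traces.** A comparator with advantage $W$ leaves $K$ disjoint short intervals on which some arm is good. Inspecting a $1/S$ fraction of all intervals finds about $L$ of them.

**3. The adversary determines how the traces can be found.** In Regime I the learner chooses where to sample. In Regime II it must begin with nearly independent samples, but it can pool weak evidence across intervals. In Regime III the adversary can erase that pooled evidence.

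### 4.2 The Algorithmic Guarantee

**Theorem 4.1 (Safety and tracking).** *Let $\Lambda\in(0,1]$. In each regime, Prudent-Tracker is $\Lambda$-safe and, without knowing $D$, satisfies $\mathcal R_S\le CL^7\rho$. Each guarantee holds against the adversaries listed in Theorem 1.1.*

**Corollary 4.1 (Free safety).** *Against oblivious adversaries, if $S\ge1/(A\delta)$, then a $\Lambda$-safe algorithm attains the unconstrained rate $\widetilde O(\sqrt{S(AT+D)})$.*

**Comparison with the static bound.** At $S=1$, the rates $\rho_{\rm I}$ and $\rho_{\rm III}$ have order $\sqrt{T/\delta}+\sqrt D$. This improves on the rate $\sqrt{(T+D)/\delta}$ stated in [1]. It is consistent with the formal lower bound there, whose $\sqrt{D/\delta}$ form is derived for unit delays, where $D=T$.

### 4.3 Key Lemmas

Here and in Appendices B and C, $D$ is a known bound on the total delay, $W\le T$, and stakes satisfy $w\le R_0/2$. Consequently
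$$S\le\rho\le T,\qquad \delta T\ge1,\qquad 1\le h\le n,\qquad R_0\le4\sqrt L\,\rho .$$

A phase is *sound* against a class of adversaries if, for each of them,
$$\mathbb E\sum_{t\le\tau}g_t(A_t)\ge-w+2w\,\mathbb P(\text{promotion}).$$
It is *prompt* against the class if $\mathbb E\sum_{t\le\tau}(g_t(u_t)-g_t(A_t))\le2W$ for all $u\in\mathcal U_S$.

**Lemma 4.1 (Base learner).** *Share has $\mathcal R_{3S}\le R_0$ against adaptive adversaries.*

**Lemma 4.2 (Chaining).** *If the phases are sound against one class and prompt against another, then Algorithm 1 is $\Lambda$-safe against the first and has $\mathcal R_S\le CL^7\rho$ against the second.*

Let $\mathcal I$ be the family of dyadic intervals $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[T]$ of length at most $n$. It has at most $L$ distinct lengths, so each round lies in at most $L$ members.

For fixed losses, call $I\in\mathcal I$ *rich* if $\sum_{t\in I}g_t(i)\ge h$ for some $i$. Let $t^*(g)$ be the first $t$ such that $[t]$ contains $K$ disjoint rich intervals, or $\infty$ if there is none. Let $g'$ be $g$ set to zero on slow rounds, and define $t^*(g')$ likewise.

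**Lemma 4.3 (Rich intervals).** *Suppose a phase is sound against oblivious adversaries. Suppose also that, on every fixed loss sequence, $\tau\le\max\{t^*(g),t^*(g')\}+\lambda$ with probability at least $1-1/T$. Then the phase is prompt against oblivious adversaries.*

**Lemma 4.4 (Audit).** *With $\rho=\rho_{\rm I}$, the audit phase is sound and prompt against oblivious adversaries.*

**Lemma 4.5 (Momentum).** *With $\rho=\rho_{\rm II}$ and $w\le w^*$, the momentum phase is sound against adaptive adversaries and prompt against oblivious ones.*

**Lemma 4.6 (Venture).** *With $\rho=\rho_{\rm II}$ and $w>w^*$, the venture phase is sound against adaptive adversaries and prompt against oblivious ones.*

**Remark 4.1.** Momentum also bets against arms, and it can remove at most $\delta$ of probability from the rarest arm. This caps its stake. Ventures need a stake large enough to cover a $1/S$ fraction of the intervals. The two ranges meet at $w^*$.

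**Lemma 4.7 (Mixing).** *With $\rho=\rho_{\rm III}$, the mixing phase is sound and prompt against adaptive adversaries.*

Theorem 4.1 follows from Lemma 4.2 and Lemmas 4.4–4.7.

### 4.4 Lower Bound: The Three Prices of Safety

**Theorem 4.2.** *Fix any baseline with smallest probability $\delta$, and let $\Lambda\ge1$. For every $\Lambda$-safe algorithm there is an instance with total delay at most $D$ on which*
$$\mathcal R_S\ge c\min\big\{T,\ \sqrt{S(AT+D)}+F\big\}.$$
*In Regimes I, II and III respectively,*
$$F=\min\Big\{\sqrt{\tfrac T\delta},\tfrac T\Lambda\Big\},\qquad F=\min\Big\{S^{1/4}\sqrt{\tfrac T\delta},\tfrac T\Lambda\Big\},\qquad F=\min\Big\{\sqrt{\tfrac{ST}\delta},\tfrac{ST}\Lambda\Big\}.$$
*The third bound holds even if safety is required only against oblivious adversaries.*

Taking $\Lambda=1$ covers all smaller budgets and, with Theorem 4.1, proves Theorem 1.1. Polylogarithmic budgets do not change the exponents. The last sentence of the theorem shows that the combination missing from the table also has $\beta=1/2$.

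## 5 An Example

Take two arms, $D\le T$, $S=\lceil\sqrt T\rceil$ and $\delta=T^{-1/2}$. Up to logarithms, the unconstrained tracking regret is $T^{3/4}$. The safe tracking regret is $T^{3/4}$ in Regime I, $T^{7/8}$ in Regime II and $T$ in Regime III.

**Takeaway.** The same safety requirement can be free, polynomially costly or incompatible with learning, depending on what the adversary sees.

The dependence on $A$ is tight in Regimes I and III, and a gap of at most $\sqrt A$ remains in Regime II. The algorithm needs to know $S$. Its logarithmic factors are large and unoptimized, and we report no experiments.

## Appendix A: Related Work

**Baseline safety.** Phased aggression and its telescoping accounts are due to Even-Dar et al. [3]. They were carried to bandits in [2], to delays in [1] and to semi-bandits in [4], always against a fixed comparator. Our nesting of phases inside delay stages follows [1]. Lattimore [13] treats deterministic baselines, and the $T/\Lambda$ terms in Theorem 4.2 are of his type. Kapralov and Panigrahy [14] combine negligible loss with shifting comparators under full information, where no exploration fee arises.

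**Tracking and delays.** Share combines Fixed Share [5, 6] with the delay-adapted estimator of [7]. Skipping slow rounds comes from [16, 17], and the venture accounts are in the spirit of coin betting [15]. Randomly scheduled exploration at many scales appears in [11, 12]. Our audit additionally preserves the baseline's marginals exactly. The distinction between oblivious and adaptive adversaries also matters for adapting to an unknown $S$ [18, 19, 20], whereas our separations hold with $S$ known.

**Testing versus learning.** Unions of $S$ intervals can be tested with $O(1)$ chosen queries, tested with $\Theta(\sqrt S)$ passive samples, and learned with $\Theta(S)$ samples [8, 9]. Our three fees follow the square roots of this pattern. Quadratic statistics and random-sign alternatives are classical in signal detection [10]. What is new here is that the adversary model forces a safe learner into one of these three problems, and that the tests can be made to finance learning on arbitrary delayed losses.

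## Appendix B: Formal Description of Prudent-Tracker

### B.1 Share

Share takes a parameter $\kappa$ and sets $\eta=\sqrt{SL/(\kappa T+D)}$ and $\gamma=T^{-2}$. Its state is a distribution on arms, initially uniform. Its output $y_t$ is the state at the start of round $t$.

Nonnegative loss estimates $\hat\ell_s$ are processed as they arrive, with ties broken by index. If $z_s$ is the state just before $\hat\ell_s$ is processed, set
$$\tilde\ell_s(i)=\hat\ell_s(i)\min\Big\{1,\frac{y_s(i)}{z_s(i)}\Big\},\qquad z^{\rm new}(i)=(1-\gamma)\frac{z_s(i)e^{-\eta\tilde\ell_s(i)}}{\sum_jz_s(j)e^{-\eta\tilde\ell_s(j)}}+\frac\gamma A .$$
Run on its own, Share draws $A_t\sim y_t$ and uses $\hat\ell_t=\ell_t(A_t)\mathbf e_{A_t}/y_t(A_t)$ with $\kappa=A$.

### B.2 The audit phase

With probability $w/(2R_0)$, run Share and never promote. Otherwise audit as follows.

*Light* each $I\in\mathcal I$ independently with probability $1/S$. Let $\pi_t\le L/S$ be the probability that $t$ lies in a lit interval. Put $\zeta=ST/(L\rho^2)$, so that $A\zeta\le1/L$ and $\pi_t\zeta\le\delta$.

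For every $t$, independently draw a coin $J_t\sim\mathrm{Bernoulli}(A\zeta)$ and a uniform arm $U_t$. If $t$ lies in a lit interval and $J_t=1$, play $U_t$. Otherwise draw from
$$\frac{x^c-\pi_t\zeta\mathbf 1}{1-A\pi_t\zeta}\in\Delta_A.$$
The unconditional law of $A_t$ is exactly $x^c$. Define
$$\hat G_I(i)=\frac1\zeta\sum_{t\in I\text{ not slow}}J_t\,\ell_t(U_t)\big(x^c(U_t)-\mathbf 1\{U_t=i\}\big).$$
An interval is *flagged* if it is lit and $\max_i\hat G_I(i)\ge h/2$. The learner knows this $\lambda$ rounds after the interval ends. Promote at the first $t$ such that $[t-\lambda]$ contains at least $L/2$ flagged intervals.

### B.3 Playing a tilt

Let $v_t$ have coordinate sum zero and satisfy $x^c+2v_t\in\Delta_A$. To *play the tilt $v_t$*, toss a fair coin.

- On heads, draw $A_t\sim x^c$ and set $\hat\ell_t=2\ell_t(A_t)\mathbf e_{A_t}/x^c(A_t)$.
- On tails, draw $A_t\sim x^c+2v_t$ and set $\hat\ell_t=0$.

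Against any adaptive adversary,
$$\mathbb E_t\hat\ell_t=\ell_t,\qquad \mathbb E_t\hat\ell_t(i)^2\le2/\delta,\qquad \mathbb E_tg_t(A_t)=-\langle v_t,\ell_t\rangle.\tag{2}$$

### B.4 The momentum phase

Put $\Phi=\rho^2/S$ and $\Psi=L^4\Phi$. Let $\Pi$ be the orthogonal projection onto vectors with coordinate sum zero. Set $\hat f_t=-\Pi\hat\ell_t$, except that $\hat f_t=0$ on slow rounds.

Let $\bar a_{st}$ count the intervals of $\mathcal I$ that contain both $s$ and $t$. For $s<t$ put $a_{st}=a_{ts}=\bar a_{st}\mathbf 1\{s+d_s<t\}$, and put $a_{tt}=0$. Define
$$Z_t=\sum_{s<t}a_{st}\hat f_s,\qquad \bar Z_t=Z_t\mathbf 1\{\|Z_t\|\le L^3\sqrt\Phi\},\qquad \bar Q_t=\sum_{s\le t}\langle\bar Z_s,\hat f_s\rangle .$$
Play the tilt $v_t=w\bar Z_t/(3\Psi)$. It is feasible because $w\le w^*=L\delta\sqrt\Phi$ gives $\|v_t\|\le\delta/3$.

Let $\sigma$ be the first $t$ with $\bar Q_t\notin(-\Psi,6\Psi)$. The learner knows $\sigma$ and $\bar Q_\sigma$ at the end of round $\sigma+\lambda$. At that point it promotes if $\bar Q_\sigma\ge6\Psi$. Otherwise it plays $x^c$ to the horizon.

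### B.5 The venture phase

Put $\eta=S/(L\rho)\le1/L$ and $q=\min\{1,w/(6\eta LAT)\}$. Light each $I\in\mathcal I$ independently with probability $q$ when it begins. A lit interval *opens* one account $(I,i)$ for each arm, with balance zero.

In each round at most one open account is *drawn*. An account with balance $b$ is drawn with probability $\eta(b-1)_+$. If none is drawn, play $x^c$ and set $Y_t=0$. If $(I,i)$ is drawn, toss a fair coin.

- On heads, play $i$ and set $Y_t=-\ell_t(A_t)$.
- On tails, draw $A_t\sim x^c$ and set $Y_t=\ell_t(A_t)$.

The drawn account is debited $1$ at once. It is credited $1+Y_t$ when the feedback arrives, provided $d_t\le1/\eta$ and the account is still open. Every open account also receives a stipend of $6\eta$ at the end of each round.

An interval *succeeds* and closes as soon as its balances total at least $\rho/S=1/(L\eta)$ at the end of a round. Otherwise it closes after its last round. Balances are therefore nonnegative, and the drawing probabilities sum to at most one. Promote once the number of successes is at least $2wS/\rho$.

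### B.6 The mixing phase

Put $R_1=L\rho$. Play the tilt $v_t=(w/R_1)(y_t-x^c)$, where $y_t$ comes from Share fed with the estimates of B.3 and $\kappa=2/\delta$. Promote as soon as
$$\Sigma_t:=\sum_{s:\,s+d_s\le t}\langle x^c-y_s,\hat\ell_s\rangle\ge2R_1 .$$

## Appendix C: Deferred Proofs

We use Freedman's inequality [21] in the following form. Consider martingale differences bounded in absolute value by $\mathsf b$, and fix $\mathsf v$. With probability at least $1-2e^{-L}$, every partial sum whose conditional variances total at most $\mathsf v$ has absolute value at most
$$\sqrt{2\mathsf vL}+\mathsf bL.\tag{3}$$
"With high probability" (w.h.p.) means with probability at least $1-1/(8T)$. Each use is a union bound over polynomially many events, in $A$ and $T$, of probability at most $2e^{-cL}$.

### C.1 Proof of Lemma 4.1 (Base learner)

*Intuition. Each pair of rounds in which one is pending at the other costs $\eta$, and there are at most $D$ such pairs.*

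We prove a stronger statement, which is reused in C.7. Suppose $\mathbb E_t\hat\ell_t=\ell_t$ and $\mathbb E_t\sum_iy_t(i)\hat\ell_t(i)^2\le\kappa$. Write $u'_s=u_{s+d_s}$. Then there is a random variable $B\ge0$ with $\mathbb EB\le3\sqrt{SL(\kappa T+D)}$ such that
$$\sum_{s:\,s+d_s\le t}\langle y_s-\mathbf e_{u'_s},\hat\ell_s\rangle\le B\qquad\text{for all }t\text{ and all }u\in\mathcal U_{3S}.\tag{4}$$

**Step 1: Telescoping.** Since $e^{-x}\le1-x+x^2$ for $x\ge0$, each update satisfies
$$\langle z_s-\mathbf e_j,\tilde\ell_s\rangle\le\frac1\eta\ln\frac{z^{\rm new}(j)}{(1-\gamma)z_s(j)}+\eta\sum_iz_s(i)\tilde\ell_s(i)^2 .$$
In arrival order, $u'$ has at most $3S$ constant pieces. All states have coordinates at least $\gamma/A$. So with $j=u'_s$, the logarithms sum over any prefix to at most $3S\ln(AT^2)+1\le SL$. Also $\tilde\ell_s\le\hat\ell_s$ and $z_s(i)\tilde\ell_s(i)^2\le y_s(i)\hat\ell_s(i)^2$.

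**Step 2: Drift.** It remains to control
$$\langle y_s,\hat\ell_s\rangle-\langle z_s,\tilde\ell_s\rangle=\sum_i\hat\ell_s(i)\big(y_s(i)-\min\{y_s(i),z_s(i)\}\big).$$
Let $\mathcal P$ be the set of pairs $(r,s)$ such that $r$ is processed after round $s$ starts and before $s$ is processed. In such a pair the earlier round is pending at the later one, and the reversed pair is not in $\mathcal P$. Hence $|\mathcal P|\le\min\{D,T^2\}$.

Follow $\min\{y_s(i),z(i)\}$ as the state $z$ moves from $y_s$ to $z_s$. Update $r$ multiplies $z(i)$ by at least $1-\gamma-\eta\tilde\ell_r(i)$. It therefore lowers this minimum by at most $\gamma y_s(i)+\eta\min\{y_r(i),y_s(i)\}\hat\ell_r(i)$. Thus (4) holds with
$$B=\frac{SL}\eta+\eta\sum_{s,i}y_s(i)\hat\ell_s(i)^2+\sum_{(r,s)\in\mathcal P}\sum_i\hat\ell_s(i)\Big(\gamma y_s(i)+\eta\,y_{\min\{r,s\}}(i)\hat\ell_r(i)\Big).$$
Conditioning first at the later round and then at the earlier one shows that each pair contributes at most $\gamma+\eta$ in expectation. So $\mathbb EB\le SL/\eta+\eta(\kappa T+D)+1$, which gives the stated bound.

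**Step 3: Restoring the comparator.** Suppose $k_j$ rounds of the $j$th piece of $u$ have feedback arriving after that piece ends. Then $\sum_jk_j^2\le2D$, so Cauchy–Schwarz gives
$$\#\{s:u'_s\ne u_s\}\le\sqrt{6SD}.\tag{5}$$
Take expectations in (4) with $t=T$ and $\kappa=A$, and apply (5). ∎

Averaging constant comparators with weights $x^c$ also shows that Share has expected gain at least $-R_0$.

### C.2 Proof of Lemma 4.2 (Chaining)

*Intuition. Each promotion supplies the next stake.*

The stage test uses only arrival information available before round $t$. It depends only on the delays, so stage boundaries are deterministic. There are at most $L$ stages. Every guess is at most one more than twice the true total delay, so every stage uses a value of $\rho$ at most a constant times the true one. After truncating delays at the end of a stage, their sum is at most that stage's guess.

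Condition on the past at the start of a phase. Shift the rest of the stage to start at round 1, and pad it to length $T$ with zero losses and zero delays. This gives an instance of the same adversary class. A promotion during the padding only strengthens the soundness inequality.

Let $P_k$ be the probability of at least $k$ promotions in the stage. Since $w_m=R_0$, the stage's expected gain is at least
$$\sum_{k<m}(-w_kP_k+w_{k+1}P_{k+1})-R_0P_m=-w_0\ge-\Lambda/L .$$
Since $m\le L$, its regret to any $u\in\mathcal U_S$ is at most $2LW+R_0$. A stage with $W>T$ has expected gain zero and regret at most $W$. Summing over stages proves both claims. ∎

### C.3 Proof of Lemma 4.3 (Rich intervals)

*Intuition. Cut the comparator's advantage into equal portions.*

Suppose $\sum_{s\le t}g_s(u_s)\ge W$. Cut $[t]$ at the switches of $u$ and at the multiples of $\lfloor n\rfloor$. This gives at most $S+2K\le3K$ pieces.

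Scan each piece from the left, cutting off a segment whenever its advantage reaches $Lh$. Completed segments have advantage at most $2Lh$, and each remainder has advantage less than $Lh$. Since $W=5LKh$, at least $K$ segments are completed. Each is a disjoint union of at most $L$ members of $\mathcal I$, one of which must be rich. Hence $t\ge t^*(g)$.

The same argument applies to $g'$, whose partial sums along $u$ differ from those of $g$ by at most $\sqrt D$. The hypothesis on $\tau$ therefore gives $\mathbb E\sum_{t\le\tau}g_t(u_t)\le W+2\sqrt D+2$. By soundness, subtracting the learner's gain adds at most $w$. The total is at most $2W$. ∎

### C.4 Proof of Lemma 4.4 (Audit)

*Intuition. Either promotion is unlikely or Share is profitable.*

**Step 1: The stopped audit is free.** The event $\{t\le\tau\}$ depends only on the lighting of intervals inside $[t-1]$ and on $(J_s,U_s)_{s<t}$. The action $A_t$ depends only on the lighting of intervals containing $t$ and on round $t$'s randomness. These are independent, and $A_t\sim x^c$. So the audit branch has $\mathbb E\sum_{t\le\tau}g_t(A_t)=0$.

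**Step 2: The estimates are accurate.** The mean of $\hat G_I(i)$ is $G'_I(i):=\sum_{t\in I}g'_t(i)$. Apply (3) with
$$\mathsf v=2n/\zeta=2\rho^2/S^2,\qquad \mathsf b=2/\zeta\le2L\rho/S.$$
W.h.p., $|\hat G_I(i)-G'_I(i)|\le h/4$ for all $I$ and $i$.

**Step 3: Soundness.** Call $I$ *promising* if $\max_iG'_I(i)\ge h/4$. On the event of Step 2, every flagged interval is promising.

Suppose at most $K/16$ intervals are promising. By Markov's inequality, at least $L/2$ of them are lit with probability at most $1/8$. So promotion has probability at most $1/4$. The Share branch contributes at least $-w/2$ to the expected gain, which proves soundness in this case.

Otherwise, $\lceil S/16\rceil$ promising intervals have the same length and are therefore disjoint. Choose the best arm for $g'$ on each of them and on each remaining gap. The gaps contribute nonnegatively, because $\langle x^c,g'_t\rangle=0$. This gives a sequence in $\mathcal U_{3S}$ with true advantage at least $Sh/64-\sqrt D\ge3R_0$. By Lemma 4.1, Share has expected gain at least $2R_0$. The phase then has expected gain at least $w$, which proves soundness.

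**Step 4: Promptness.** If $t^*(g')<\infty$, take $K=SL$ disjoint intervals in $[t^*(g')]$ that are rich for $g'$. By a Chernoff bound and Step 2, w.h.p. at least $L/2$ of them are flagged. Then $\tau\le t^*(g')+\lambda$. The argument of C.3, together with Step 1, bounds the audit branch's regret by $2W$. The Share branch has regret at most $R_0$. ∎

### C.5 Proof of Lemma 4.5 (Momentum)

*Intuition. The profit is roughly a sum of squared interval advantages. The signals add up across intervals, while the noise adds only in quadrature.*

The definition of $\rho_{\rm II}$ gives
$$A(T+D)\le\Phi,\qquad An/\delta\le\Phi,\qquad ATn/\delta^2\le\Phi^2,\qquad A/\delta^2\le\Phi.\tag{6}$$
The last inequality follows from $\rho^2\ge A\sqrt S\,T/\delta\ge A\sqrt S\,\rho/\delta$.

**Step 1: Soundness.** Increments of $\bar Q$ have size at most $2L^3\sqrt\Phi/\delta\le\Psi$. Thus $\bar Q_{\sigma\wedge T}\ge-2\Psi$ always, and $\bar Q_{\sigma\wedge T}\ge6\Psi$ upon promotion. By (2), the non-slow rounds up to $\sigma$ have expected gain $\frac w{3\Psi}\mathbb E\bar Q_{\sigma\wedge T}$.

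At most $2\sqrt D$ other rounds use a tilt. Together they cost at most $\frac w{3\Psi}\cdot2\sqrt D\cdot L^3\sqrt{A\Phi}\le w/3$. The expected gain is therefore at least $2w\mathbb P(\text{promotion})-w$, against any adaptive adversary.

**Step 2: Decomposition.** Now fix the losses. The $\hat f_t$ are independent. Put $f_t=\mathbb E\hat f_t$ and $\xi_t=\hat f_t-f_t$. Since $\hat\ell_t$ has at most one nonzero coordinate,
$$\|f_t\|\le\sqrt A,\qquad\|\xi_t\|\le3/\delta\le3\sqrt\Phi,\qquad\mathbb E\langle x,\xi_t\rangle^2\le2\|x\|^2/\delta\quad\text{for all }x.$$
Write $F_J=\sum_{s\in J}f_s$, and define
$$\Gamma_t=\sum_{I\in\mathcal I}\|F_{I\cap[t]}\|^2=\sum_{r,s\le t}\bar a_{rs}\langle f_r,f_s\rangle,\qquad c_{s,t}=\sum_{r\le t}a_{rs}f_r,\qquad N_s=\sum_{r<s}a_{rs}\xi_r .$$
The unclipped profit $Q_t=\sum_{s\le t}\langle Z_s,\hat f_s\rangle$ equals
$$Q_t=\frac12\sum_{r,s\le t}a_{rs}\langle f_r,f_s\rangle+\sum_{s\le t}\langle\xi_s,c_{s,t}\rangle+\sum_{s\le t}\langle\xi_s,N_s\rangle.\tag{7}$$

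Let $\epsilon_s=\sum_r(\bar a_{rs}-a_{rs})$. Then $\epsilon_s\le L\min\{n,\,1+d_s+|\mathcal M_s|\}$. By (1) and (6), $A\sum_s\epsilon_s\le2L\Phi$, and $\sqrt A\,\epsilon_s\le4L\sqrt\Phi$ for non-slow $s$. In particular, the first term of (7) is at least $\Gamma_t/2-L\Phi$.

**Step 3: The linear term.** We have
$$\|c_{s,t}\|^2\le2L\sum_{I\ni s}\|F_{I\cap[t]}\|^2+2A\epsilon_s^2 .$$
Put $X_t=L\Gamma_t+L^2\Phi$. Then $\sum_s\|c_{s,t}\|^2\le4nX_t$, and $\|c_{s,t}\|^2\le32X_t$ for non-slow $s$. Slow rounds have $\xi_s=0$.

For each $t$, apply (3) with $\mathsf v=8\Phi X_t$ and $\mathsf b=C\sqrt{\Phi X_t}$. W.h.p., for all $t$, the second term of (7) has absolute value at most
$$CL\sqrt{\Phi X_t}\le\Gamma_t/4+CL^3\Phi .$$

**Step 4: The quadratic term.** Each coordinate of $N_s$ is a sum of at most $n$ independent terms. By (3) it is w.h.p. at most $CL^2(\sqrt{n/\delta}+1/\delta)$ in absolute value. So by (6), w.h.p. $\|N_s\|\le\nu:=CL^2\sqrt\Phi$ for all $s$. Let $\bar N_s=N_s\mathbf 1\{\|N_s\|\le\nu\}$.

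The maximal intervals of $\mathcal I$ partition $[T]$. The sums of $\|\bar N_s\|^2$ over different maximal intervals are independent, lie in $[0,n\nu^2]$, and have total mean at most $2L^2ATn/\delta$. Their total variance is at most $n\nu^2$ times that mean. By (3) and (6), w.h.p.
$$\frac2\delta\sum_s\|\bar N_s\|^2\le\frac C\delta\Big(\frac{L^2ATn}\delta+Ln\nu^2\Big)\le CL^5\Phi^2 .$$
Apply (3) to the martingale $\sum_s\langle\xi_s,\bar N_s\rangle$ with $\mathsf v=CL^5\Phi^2$ and $\mathsf b=CL^2\Phi$. W.h.p., the third term of (7) has absolute value at most $CL^3\Phi$ for all $t$.

**Step 5: Promptness.** Combining these bounds, w.h.p., for all $t$,
$$Q_t>\Gamma_t/4-\Psi,\qquad \|Z_{t+1}\|\le\nu+\sqrt{L\Gamma_t}+L\sqrt{2AD}.$$
On this event, $Q_t<6\Psi$ implies $\Gamma_t<28\Psi$, and hence $\|Z_{t+1}\|\le CL^{5/2}\sqrt\Phi\le L^3\sqrt\Phi$. By induction, $\bar Q_t=Q_t$ for $t\le\sigma$, and the lower barrier is never reached.

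Finally, $g'_t(i)=\langle\mathbf e_i-x^c,f_t\rangle$, so an interval that is rich for $g'$ has $\|F_I\|^2\ge h^2/2$. If $t=t^*(g')$ is finite, then $\Gamma_t\ge Kh^2/2=L^7\Phi/2>28\Psi$. Thus $\tau\le t^*(g')+\lambda$, and Lemma 4.3 applies. ∎

### C.6 Proof of Lemma 4.6 (Venture)

*Intuition. Only stipends can be lost. On a rich interval they offset the variance, and the logarithm of an account's wealth drifts upward.*

In this proof, $\mathbb E_t$ also conditions on the lighting of intervals that begin at $t$.

**Step 1: Soundness.** Given that $(I,i)$ is drawn, both $Y_t$ and $g_t(A_t)$ have conditional mean $g_t(i)/2$. So the expected gain is $\mathbb E\sum_{t\le\tau}Y_t$, against any adaptive adversary.

Since $Y_t\ge-1$, an account's payoffs total at least its balance minus its stipends. Upon promotion the balances, including closed ones, total at least $2w$. The expected stipends total at most $6\eta A\cdot qLT\le w$. This proves soundness.

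**Step 2: Growth of one account.** Fix the losses. Let $I$ be rich through arm $i$, and suppose $D_I:=\sum_{t\in I}d_t\le2D/K$. Then $\eta^2D_I\le1$. Condition on the past before $I$ and on $I$ being lit.

Define the *recorded payoff* $Y'_t$ of a draw of $(I,i)$ to be $Y_t$ if $d_t\le1/\eta$, and $-1$ otherwise. Its mean $\mu_t$ is $g_t(i)/2$ or $-1$ respectively. Set $Y'_t=0$ when the account is not drawn.

Let $V_t$ be $2$ plus the account's stipends and recorded payoffs from rounds before $t$, frozen when $I$ closes. Let $P_t$ count its draws $s\in\mathcal M_t$ with $d_s\le1/\eta$. While $I$ is open, the balance lies between $V_t-2-2P_t$ and $V_t-2$. So $V_t\ge2$, and the drawing probability $p_t$ satisfies
$$\eta(V_t-3-2P_t)\le p_t\le\eta(V_t-2).$$
Put $x=(Y'_t+6\eta)/V_t\ge-1/2$. Since $|\mu_t|\le1$ and $36\eta\le1$,
$$\mathbb E_tx\ge\eta\mu_t+\frac{3\eta-2\eta P_t}{V_t},\qquad \mathbb E_tx^2\le\frac{2(p_t+36\eta^2)}{V_t^2}\le\frac{2\eta}{V_t}.$$
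Using $\ln(1+x)\ge x-x^2$, we obtain, while $I$ is open,
$$\mathbb E_t[\ln V_{t+1}-\ln V_t]\ge\eta\mu_t-2\eta P_t/V_t.\tag{8}$$

**Step 3: Pending draws.** The upper bound on $p_t$ gives
$$\mathbb E_t\frac1{V_{t+1}}\le\frac{1+\eta}{V_t},\qquad \mathbb E_s\frac{\mathbf 1\{\text{drawn at }s\}}{V_{s+1}}\le\eta .$$
For $s<t\le s+d_s$ with $d_s\le1/\eta$, it follows that $\mathbb E[\mathbf 1\{\text{drawn at }s\}/V_t]\le e\eta$. Hence $\sum_{t\in I}\mathbb E[P_t/V_t]\le3\eta D_I$.

**Step 4: Success.** Let $t_0$ be the round just after the partial sums of $g_t(i)$ over $I$ attain their minimum, counting the empty sum. The partial sums starting at $t_0$ are nonnegative, and the last is at least $h$.

Sum (8) over the rounds $t\ge t_0$ in which $I$ is open. We have $2\le V_t\le2+2T$, and at most $\eta D_I$ rounds have $d_t>1/\eta$. If $I$ fails, it stays open to its end. Therefore
$$L\ge\frac{\eta h}2\,\mathbb P(I\text{ fails})-8\eta^2D_I .$$
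Since $\eta h=L^2$, the interval succeeds with probability at least $1/2$.

**Step 5: Promptness.** Suppose $t^*(g)<\infty$, and consider the process run without stopping at promotion. At least half of the $K$ disjoint rich intervals in $[t^*(g)]$ have $D_I\le2D/K$. Each of these succeeds with probability at least $q/2$ given the past.

From $w>w^*$ we get
$$\frac{w}{6\eta LAT}=\frac{w\rho}{6SAT}>\frac{L\delta\rho^2}{6S^{3/2}AT}\ge\frac1S,$$
so $qK\ge L$. By binomial domination and a Chernoff bound, w.h.p. there are at least $qK/8$ successes by time $t^*(g)$.

This triggers promotion provided $qL\rho/8\ge2w$. For $q<1$ that follows from $\rho^2\ge SAT$. For $q=1$ it follows from $2w\le R_0\le4\sqrt L\rho$. Lemma 4.3 now applies. ∎

### C.7 Proof of Lemma 4.7 (Mixing)

*Intuition. Inequality (4) controls the arrived rounds, and few rounds are pending at once.*

Fix $u\in\mathcal U_S$ and set
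$$H=\max_t\sum_{s\in\mathcal M_t\cup\{t\}}\langle x^c+y_s+\mathbf e_{u'_s},\hat\ell_s\rangle .$$
The index sets are deterministic. Each summand lies in $[0,6/\delta]$ and has conditional mean at most $3$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb Ee^{\delta H/6}\le Te^{\delta(\sqrt{2D}+1)}.$$
By Jensen's inequality, $\mathbb EH\le6(\sqrt{2D}+1)+(6/\delta)\ln T$. As $1/\delta\le\rho$, we get $\mathbb EB+\mathbb EH\le R_1$, with $B$ from (4).

**Soundness.** Averaging (4) over constant comparators gives $\Sigma_t\ge-B$ for all $t$. By (2), the expected gain is at least
$$\frac w{R_1}\mathbb E[\Sigma_\tau-H]\ge2w\mathbb P(\text{promotion})-w.$$

**Promptness.** Split $[\tau]$ into the rounds that arrived by $\tau-1$ and the set $\mathcal M_\tau\cup\{\tau\}$. By (4),
$$\sum_{s\le\tau}\langle x^c-\mathbf e_{u'_s},\hat\ell_s\rangle\le\Sigma_{\tau-1}+B+H\le2R_1+B+H .$$
Taking expectations and using (5), the regret to $u$ is at most $3R_1+\sqrt{6SD}+w\le2W$. ∎

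## Appendix D: Lower Bound

It suffices to prove each term of Theorem 4.2 separately, truncated at $T$.

### D.1 The unconstrained terms

For every horizon $k$ there is a distribution over fixed loss sequences on which every algorithm has expected regret at least $\frac1{20}\min\{k,\sqrt{Ak}\}$ [5, Theorem 5.1]. Concatenating $S$ independent copies with $k=\lfloor T/S\rfloor$ gives $c\min\{T,\sqrt{SAT}\}$.

For the delay term, take $S$ windows of length $k=\min\{\lfloor T/S\rfloor,\lceil\sqrt{D/S}\rceil\}$. Release each window's feedback at its end. The total delay is $Sk(k-1)/2\le D$. In each window, give an independent uniformly random arm loss $0$ and all other arms loss $1$. Other rounds have zero loss. The expected regret is at least $Sk/2\ge c\min\{T,\sqrt{SD}\}$.

### D.2 Common setup, and Regime I

We may assume $\delta\le1/24$, since otherwise D.1 already covers $F$. Use no delays, and let $x^c(1)=\delta$. Arm 1 has loss $(1-z_t)/2$ with $z_t\in\{\pm1\}$, and all other arms have loss $1/2$. Then
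$$g_t(A_t)=\tfrac12z_t\big(\mathbf 1\{A_t=1\}-\delta\big).$$
Let $\mathcal H_t$ be the actions and observations before round $t$. Put $p_t=\mathbb P(A_t=1\mid\mathcal H_t)$. This function of the history depends only on the algorithm. Let $N$ be the number of pulls of arm 1. Partition $[T]$ into $S$ blocks of length at most $k=2T/S$, and let $j(t)$ be the block containing $t$. Let $\theta_1,\dots,\theta_S$ be independent uniform signs.

In the *null* environment the $z_t$ are independent with mean $-\Delta$. This is a mixture of fixed sequences, so safety gives
$$\mathbb E_{\rm null}N\le\delta T+2\Lambda/\Delta.\tag{9}$$

In Regimes I and II we take $\Delta\le c/\Lambda$ with $c$ small, and prove regret of order $\Delta T$. There we may assume
$$\Delta T\ge128\Lambda.\tag{10}$$
Otherwise $(\Delta T)^2\le128\Lambda\cdot cT/\Lambda\le T$, and D.1 suffices.

**Regime I.** This is the two-point argument of [2]. Take $\Delta=c\min\{1/\Lambda,(\delta T)^{-1/2}\}$ and change the mean of $z_t$ to $+\Delta$. The divergence of the null law of the history from the new law is at most $C\Delta^2\mathbb E_{\rm null}N\le1/32$. By Pinsker's inequality, (9) and (10), the new environment has $\mathbb EN\le T/24+T/64+T/8\le T/2$. The regret to arm 1 is at least $\Delta T/4$. ∎

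### D.3 Regime II

*Intuition. An adaptive adversary can tax every predictable deviation from the baseline. A safe learner must therefore sample almost passively, and passive samples cannot detect weak signals with random signs.*

Take $\Delta=c\min\{1/\Lambda,\ S^{1/4}(\delta T)^{-1/2}\}$.

**Step 1: The tax.** Under $\mathbb P$, an adaptive adversary draws $z_t$ with conditional mean
$$\phi_t=-\Delta\,\frac{p_t-\delta}{p_t+\delta}.$$
Put $\chi_t=(p_t-\delta)^2/(p_t+\delta)$. Direct calculation gives
$$p_t\phi_t^2\le\Delta^2\chi_t,\qquad p_t\le3\delta+\chi_t.\tag{11}$$
The expected gain is $-\frac\Delta2\mathbb E_{\mathbb P}\sum_t\chi_t$. Let $M=16\Lambda/\Delta$ and $\mathcal E=\{\sum_t\chi_t\le M\}$. Safety and Markov's inequality give $\mathbb P(\mathcal E)\ge7/8$. Also $\Delta^2M\le16c\le1$, and $M\le T/8$ by (10).

Let $\tau$ be the largest $t\le T$ with $\sum_{s\le t}\chi_s\le M$. Since $\chi_t$ is determined by $\mathcal H_t$, this is a stopping time, and $\mathcal E=\{\tau=T\}$.

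**Step 2: An oblivious alternative.** Under $\mathbb Q$, the $z_t$ are independent given $\theta$, with means $\Delta\theta_{j(t)}$. Let $Z_t$ be the sum of the signs observed in block $j(t)$ before round $t$. By Bayes' rule,
$$\mu_t:=\mathbb E_{\mathbb Q}[z_t\mid\mathcal H_t]=\Delta\tanh(Z_t\operatorname{artanh}\Delta),\qquad |\mu_t|\le\min\{\Delta,\,2\Delta^2|Z_t|\}.$$

**Step 3: The stopped histories are close.** The divergence between signs with means $\phi$ and $\mu$ is at most $(\phi-\mu)^2/(1-\mu^2)$. By the chain rule and (11), the laws of the history through round $\tau$ satisfy
$$\mathrm{KL}(\mathbb P^\tau\|\mathbb Q^\tau)\le3\,\mathbb E_{\mathbb P}\sum_{t\le\tau}p_t(\phi_t^2+\mu_t^2)\le6\Delta^2M+36\,\delta\Delta^4\,\mathbb E_{\mathbb P}\sum_{t\le\tau}Z_t^2 .$$

Let $\bar N_j$ be the sum of $p_s$ over the rounds $s\le\tau$ of block $j$. Within that block, the stopped sum of observed signs is a martingale plus a drift $\sum_sp_s\phi_s$. The martingale has second moment at most $\mathbb E_{\mathbb P}\bar N_j$. By Cauchy–Schwarz and (11), the squared drift is at most $\bar N_j\Delta^2M\le\bar N_j$. Therefore
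$$\mathbb E_{\mathbb P}\sum_{t\le\tau}Z_t^2\le4k\sum_j\mathbb E_{\mathbb P}\bar N_j\le4k(3\delta T+M).$$
Our choice of $\Delta$ gives $\delta^2\Delta^4kT\le2c^4$ and $\delta\Delta^2k\le2c^2$. So the divergence is at most $Cc\le1/32$ for small $c$. Pinsker's inequality yields $\mathbb Q(\mathcal E)\ge3/4$.

**Step 4: Regret.** Let $u$ play arm 1 on blocks with $\theta_j=1$, and arm 2 elsewhere. The expected regret to $u$ under $\mathbb Q$ is
$$\frac\Delta2\,\mathbb E_{\mathbb Q}\sum_t\big|p_t-\mathbf 1\{\theta_{j(t)}=1\}\big| .$$
By symmetry, positive blocks cover at least $T/2$ rounds with probability at least $1/2$. On $\mathcal E$, (11) gives $\sum_tp_t\le3\delta T+M\le T/4$. Both events hold together with probability at least $1/4$. The expected regret is thus at least $\Delta T/32$. Since $\mathbb Q$ is a mixture of fixed sequences, one of them has $\mathcal R_S\ge\Delta T/32$. ∎

### D.4 Regime III

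*Intuition. The adversary subtracts the learner's posterior mean from the signal. The observations then look exactly like the null, while most of the signal survives.*

Take $\Delta=c\min\{1,\ S/\Lambda,\ \sqrt{S/(\delta T)}\}$. Define an adversary recursively by
$$m_t=\mathbb E[\theta_{j(t)}\mid\mathcal H_t],\qquad \mathbb E[z_t\mid\theta,\mathcal H_t]=-\Delta+4\Delta\big(\theta_{j(t)}-m_t\big).$$
This is a valid mean for $c\le1/9$. Since $\mathbb E[z_t\mid\mathcal H_t]=-\Delta$, the history has exactly the null law. Hence (9) holds, and the learner's expected loss is at least $1/2$ in every round.

The posterior mean is zero at the start of each block. Within a block it changes only when arm 1 is pulled. Because $z_t$ is binary, the change is
$$\frac{\operatorname{Cov}(\theta_{j(t)},z_t\mid\mathcal H_t)}{1-\Delta^2}\,(z_t+\Delta)=\frac{4\Delta(1-m_t^2)}{1-\Delta^2}\,(z_t+\Delta).$$
This is a martingale increment with second moment at most $17\Delta^2$. Consequently
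$$\sum_t\mathbb Em_t^2\le17\Delta^2k\,\mathbb EN\le\frac{34T}S\big(\Delta^2\delta T+2\Lambda\Delta\big)\le\frac T4$$
for small $c$.

The comparator $u$ of D.3 has expected loss in round $t$ equal to
$$\frac12-\frac12\,\mathbb E\Big[\frac{1+m_t}2\big(-\Delta+4\Delta(1-m_t)\big)\Big]=\frac12-\frac{3\Delta}4+\Delta\,\mathbb Em_t^2 .$$
The expected regret is therefore at least $\Delta T/2$. Fixing a suitable value of $\theta$ gives an adaptive adversary and a fixed $u\in\mathcal U_S$ with at least this regret. Safety was used only in (9), against an oblivious environment. ∎
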